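\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MLP}{\mathcal{F}_{\mathrm{MLP}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\am}{am}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{SHARP CONDITIONAL LOWER BOUNDS FOR APPROXIMATION AND ESTIMATION BY FULLY CONNECTED DEEP NEURAL NETWORKS}
\author{Claude}
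\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{flm} embed a sparse ReLU network in a fully connected network with layers of equal width, at the price of a squared number of weights and a slower convergence rate. \citet{tang} avoids this loss on Sobolev balls by taking a square root of the width, and suggests that other architectures can be treated likewise. We show that no general conversion of this kind exists, for subpolynomial depth and weights of subexponential magnitude, unless exhaustive search can be accelerated exponentially. Under the nonuniform strong exponential time hypothesis, we give for each $\epsilon>0$ explicit networks with one hidden layer of $N$ units and polylogarithmically many inputs such that, for infinitely many $N$, approximation to constant accuracy with width $H$, depth $L$ and weight bound $B$ requires $HL^2\log_2(2B)>N^{1-\epsilon}$. For the clipped target on Boolean inputs, the expression $HL^2$ is sharp at all widths and depths above a polylogarithmic threshold. Under a weaker hypothesis, the lower bound holds for sparse networks with a single input. It follows, under that hypothesis and the same restrictions on depth and weights, that the slower rate exponent of \citet{flm} cannot be improved for least squares, in both the population and the empirical norm, if the regression function is only known to be well approximated by sparse networks.
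\end{abstract}

\section{Introduction}\label{s1}

For networks with the rectified linear unit (ReLU) activation, \citet[Theorem 2]{flm} bound the estimation error in terms of the number of weights and the approximation error. Suppose that networks with $W$ weights and polylogarithmic depth approximate the regression function with error about $W^{-\alpha}$. Their bound then gives the rate $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, for a suitable sparse architecture. To pass to a fully connected network with layers of equal width (a multilayer perceptron, or MLP), they use width about $W$, hence about $W^2$ weights. The rate drops to $n^{-\alpha/(\alpha+1)}$.

\citet{tang} calls this the squared width problem. He resolves it for Sobolev balls, where $\alpha=\beta/d$, by rearranging the network of \citet{yar17} so that its width is about $\sqrt W$. He closes by suggesting that the construction will also turn other architectures into MLPs with a comparable number of parameters. A general theorem of this kind would transfer the rates proved for sparse networks to the standard architecture all at once. It would mean that nothing is lost by tuning only a width and a depth.

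This paper shows that there is no such theorem, under hypotheses saying that exhaustive search admits no exponential speedup. In the following summary, weights are arbitrary real numbers of subexponential magnitude, and lower bounds hold along an infinite sequence of sizes.
\begin{enumerate}
\item Under the nonuniform strong exponential time hypothesis, an explicit network with one hidden layer of $N$ units, in polylogarithmic dimension, cannot be approximated to constant accuracy by an MLP of width $H$ and depth $L$ unless $HL^2\ge N^{1-\epsilon}$. At depth $N^{o(1)}$, essentially no width can be saved. For the clipped target on Boolean inputs, a matching construction shows that $HL^2$ is the right quantity.
\item Under a weaker hypothesis, on counting the satisfying assignments of general circuits, the same bound holds for sparse networks of polylogarithmic depth with one input.
\item Under the weaker hypothesis, there is a fixed regression function that sparse least squares estimates at the rate $n^{-2\alpha/(2\alpha+1)}$, up to logarithms, while least squares over MLPs has error at least $n^{-\alpha/(\alpha+1)-\epsilon}$ in the population or the empirical norm. This holds for every width and for depths between a power of $\log n$ and $n^{o(1)}$.
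\end{enumerate}
Thus the exponent in \citet[Theorem 1]{flm} is the correct one for the information that their proof uses.

For smooth functions, the approximation power of an MLP is governed by $H^2L^2$ up to logarithms \citep{kohler,lu21}; see also \citet{nagler} for regression rates free of logarithms. The matching lower bounds come from the VC dimension \citep{bhlm} or from entropy. Such capacity arguments cannot decide our question. The networks to be converted have capacity about $W$, so these arguments stop at $H^2L^2\approx W$, which is exactly what a square root conversion would achieve. \citet{lu17} and \citet{vys} compare wide and narrow networks through their numbers of parameters, and \citet{rjl} limit dense networks under a strong normalization of the weights. To our knowledge, no published bound excludes the conversion at constant accuracy in low dimension.

Our argument uses a different weakness of dense networks. A layer of width $H$ has $H^2$ weights, but fast rectangular matrix multiplication \citep{lotti} applies it to a large batch of inputs with only $H^{1+\eta}$ operations per input, for any $\eta>0$. A network therefore stores information in proportion to its number of weights, but performs work only in proportion to its number of units and its numerical precision. If the $N$ units of the target test $N$ candidate solutions of a search problem, a narrower equivalent speeds up that search.

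The step from batch evaluation to satisfiability algorithms is in the spirit of \citet{williams} and \citet{acw}. To reach mean squared error under the uniform distribution, we use the self-correction of polynomials \citep{bf,lipton}, brought to fine-grained complexity by \citet{ball}, and the XOR lemma of \citet{yao} with the minimax proof in \citet{imp}. We include these arguments in the form we need.

Section \ref{s2} recalls the setting and states the approximation results. Section \ref{s3} treats estimation, and Section \ref{s4} concludes. Appendix \ref{sA} collects the lemmas and Appendix \ref{sB} proves the theorems.

For a function $g$, we write $\norm{g}_\infty$ for the supremum norm, $\norm{g}_{L_2(X)}^2=\E[g(\mathbf X)^2]$ and $\norm{g}_n^2=n^{-1}\sum_i g(\mathbf x_i)^2$. The Euclidean norm of a vector is $|\cdot|$, and $\clip(t)=\max(-1,\min(t,1))$. Throughout, $N=2^m$, and $\poly(m)$ is a quantity bounded by a fixed polynomial in $m$.

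\section{Deep neural networks}\label{s2}

We first describe the two known conversions. We then state our hypotheses and show that, in general, the cruder conversion cannot be improved.

\subsection{Settings and results in \citet{flm} and \citet{tang}}

Let $\sigma(t)=\max(t,0)$. A feedforward network on $\R^d$ has $U$ hidden units in $L\ge1$ layers. Each unit applies $\sigma$ to an affine function of the inputs and of units in any earlier layers. The output is an affine function of the inputs and units. We count biases among the weights, and write $W$ for the number of weights and $B\ge1$ for a bound on their absolute values. Define
\begin{equation*}
\cost(g)\coloneqq UL\log_2(2B).
\end{equation*}
The number of connections does not enter the cost.

The class $\MLP(H,L,B)$ consists of the networks with $H$ units in each of $L$ layers, connections between consecutive layers only, and weight bound $B$. For $H\ge d$ and $L\ge2$ it has $W\asymp H^2L$ weights. Its members have cost $HL^2\log_2(2B)$.

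Let $(y_i,\mathbf x_i)$, $i\le n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X\in[-1,1]^d$ is continuously distributed and $|Y|\le M$. Put $f_*(\mathbf x)=\E[Y\mid\mathbf X=\mathbf x]$. The least squares estimator over a class $\mathcal F$ of networks is
\begin{equation}\label{eq:ls}
\hat f\in\argmin_{f\in\mathcal F,\ \norm{f}_\infty\le2M}\ \sum_{i=1}^n(y_i-f(\mathbf x_i))^2 .
\end{equation}
For a fixed architecture and large $n$, \citet[Theorem 2]{flm} show that, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{eq:flm}
\max\bigl\{\norm{\hat f-f_*}_{L_2(X)}^2,\norm{\hat f-f_*}_n^2\bigr\}
\le C\Bigl(\frac{WL\log W\log n}{n}+\frac{\log\log n+\gamma}{n}+\epsilon_{\mathrm{DNN}}^2\Bigr).
\end{equation}
Here $\epsilon_{\mathrm{DNN}}$ is the uniform distance from $f_*$ to the feasible set in \eqref{eq:ls}. Their proof uses the class through its pseudo-dimension and $\epsilon_{\mathrm{DNN}}$, so it also applies when the weights are bounded.

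Every feedforward network on $[-1,1]^d$ belongs to
\begin{equation}\label{eq:embed}
\MLP\bigl(U+d,\ L',\ (d+1)B\bigr)\qquad\text{for each }L'\ge L,
\end{equation}
because each unit, and each $x_j+1$, can be copied through the later layers. Up to a factor of $L$ in the width, this is \citet[Lemma 1]{flm}. For the approximants of a Sobolev ball, \citet{tang} replaces this width by roughly its square root and keeps the depth logarithmic.

\subsection{Our approach}

Boolean circuits have gates with at most two inputs, and their size is the number of gates. We use two hypotheses.

\begin{assumption}[Exhaustive counting]\label{a:count}
For every $\delta>0$ there is $k$ such that no Boolean circuits of size $O(2^{(1-\delta)v})$ solve the following problem: given the description of a Boolean circuit with $v$ inputs and at most $v^k$ gates, count its satisfying assignments.
\end{assumption}

\begin{assumption}[Nonuniform strong exponential time hypothesis]\label{a:seth}
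For every $\delta>0$ there is $k$ such that no Boolean circuits of size $O(2^{(1-\delta)v})$ decide whether a given conjunction of clauses on $v$ variables, each with at most $k$ literals, is satisfiable.
\end{assumption}

Assumption \ref{a:seth} is the nonuniform form of the hypothesis of \citet{ip}, used for example by \citet{abgs}. It implies Assumption \ref{a:count}, which concerns a harder task on more general instances; see \citet{ahww} for relaxations of this type. Both are unproved conjectures.

Fix $k$. Let $\mathcal C$ be the set of clauses on at most $k$ of $m$ Boolean variables, including the empty clause, and let $D=|\mathcal C|\le(2m+1)^k$. For $a\in\{0,1\}^m$, let $\mathcal C_a$ be the set of clauses that $a$ violates. For $\mathbf x\in\R^D$ define
\begin{equation*}
F_{m,k}(\mathbf x)\coloneqq\sum_{a\in\{0,1\}^m}\sigma\Bigl(1-\sum_{c\in\mathcal C_a}x_c\Bigr),
\qquad S_{m,k}\coloneqq\clip(2F_{m,k}-1).
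\end{equation*}
The network $F_{m,k}$ has one hidden layer of $N$ units and weights in $\{-1,0,1\}$. A point $\mathbf x\in\{0,1\}^D$ selects a set of clauses. Then $F_{m,k}(\mathbf x)$ counts the assignments satisfying all of them, and $S_{m,k}(\mathbf x)=\pm1$ records whether there is one.

\begin{theorem}[One Hidden Layer]\label{th:shallow}
Suppose Assumption \ref{a:seth} holds. For every $\epsilon\in(0,1)$ there is $k$ such that, for infinitely many $m$, there is a probability measure $\nu$ on $\{0,1\}^D$ with the following property. Every feedforward network $g$ with $\cost(g)\le N^{1-\epsilon}$ satisfies
\begin{enumerate}
\item[(a)] $\norm{g-S_{m,k}}_{L_2(\nu)}^2\ge1-1/m$, and
\item[(b)] $\max_{\mathbf x\in\{0,1\}^D}|g(\mathbf x)-F_{m,k}(\mathbf x)|\ge1/3$.
\end{enumerate}
In particular, this holds for all $g\in\MLP(H,L,B)$ if $HL^2\log_2(2B)\le N^{1-\epsilon}$.
\end{theorem}

The zero function has squared error one in (a), so networks below the threshold explain almost nothing. The next result is unconditional. It shows that the dependence on width and depth in (a) is correct.

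\begin{theorem}[Matching Construction]\label{th:upper}
There is an absolute constant $C$ such that, if $k\ge1$, $m\ge C$, $H\ge CD$, $L\ge CmD$ and
\begin{equation*}
HL^2\ge CmD^2N,
\end{equation*}
then some $g\in\MLP(H,L,4)$ equals $S_{m,k}$ on $\{0,1\}^D$.
\end{theorem}

\begin{remark}
For this target, the square root can be taken in the depth but not in the width. Polylogarithmic width and depth about $\sqrt N$ suffice, while width about $\sqrt N$ and polylogarithmic depth fail under Assumption \ref{a:seth}. Up to logarithms, these two architectures have the same number of units, the same VC dimension and the same approximation rate on smooth functions.
\end{remark}

\begin{remark}
The conclusion of Theorem \ref{th:shallow} implies that satisfiability has no circuits of polynomial size, since such circuits would give networks of cost $\poly(m)$. An unconditional proof would therefore show that $\mathrm P\ne\mathrm{NP}$. See \citet{vrps} for related barriers. What we prove unconditionally is an implication: if the conclusion fails for one $\epsilon$, then circuits of size $O(2^{(1-\delta)v})$ exist for every $k$, with $\delta>0$ depending only on $\epsilon$.
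\end{remark}

The dimension in Theorem \ref{th:shallow} grows slowly with $N$. If the target may have polylogarithmic depth, one input and the weaker hypothesis are enough.

\begin{theorem}[One Input]\label{th:sparse}
Suppose Assumption \ref{a:count} holds, and let $\epsilon\in(0,1)$. There are a constant $C$, networks $f_m:\R\to[-1,1]$ and absolutely continuous probability measures $\mu_m$ on $[0,1]$, for $m\ge2$, such that:
\begin{enumerate}
\item[(a)] $f_m$ has depth at most $m^C$ and at most $Nm^C$ weights, all in $[-2,2]$;
\item[(b)] for infinitely many $m$, every feedforward network $g$ with $\cost(g)\le N^{1-\epsilon}$ satisfies $\norm{g-f_m}_{L_2(\mu_m)}^2\ge1-2/m$.
\end{enumerate}
Under Assumption \ref{a:seth}, every $\mu_m$ can be taken to be uniform.
\end{theorem}

Consequently, under Assumption \ref{a:count}, no conversion can turn all sparse networks with $W$ bounded weights and polylogarithmic depth into MLPs of width $W^{1-\epsilon}$, depth $W^{o(1)}$ and weight bound $\exp(W^{o(1)})$, even with uniform error $1/2$. In this regime the embedding \eqref{eq:embed} has the best possible exponent. The obstruction is to the existence of the narrow network, whatever time is spent looking for it.

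\begin{remark}
There is no conflict with \citet{tang}. In a Sobolev approximant, only a bounded number of local polynomials are nonzero at a given point, and rounding the coordinates identifies them. Such a network has a long description but is cheap to evaluate. The networks above have short descriptions but are expensive to evaluate.
\end{remark}

\section{Convergence rates of multilayer perceptrons}\label{s3}

We now combine the networks of Theorem \ref{th:sparse} into one regression function. We take $Y=f_*(\mathbf X)+\xi$, where $\xi$ is uniform on $\{-1,1\}$ and independent of $\mathbf X$, and $M=2$ in \eqref{eq:ls}.

\begin{theorem}[Multilayer Perceptron]\label{th:rate}
Suppose Assumption \ref{a:count} holds. Let $d\ge1$, $\alpha>0$ and $\epsilon>0$. There are a constant $C$, a continuous function $f_*:[-1,1]^d\to[-1,1]$, an absolutely continuous law for $\mathbf X$ and an infinite set $\mathcal N$ of sample sizes with the following properties.
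\begin{enumerate}
\item[(a)] For each integer $j\ge2$, some feedforward network with at most $2^jj^C$ weights, and with depth and weight bound at most $j^C$, is within $2^{-\alpha j}$ of $f_*$ in the supremum norm.
\item[(b)] Let $\log^Cn\le L_n\le n^{o(1)}$ and $n^4\le B_n\le\exp(n^{o(1)})$. With probability tending to one along $\mathcal N$, simultaneously for every width $H$ and every solution $\hat f$ of \eqref{eq:ls} over $\MLP(H,L_n,B_n)$,
\begin{equation*}
\max\bigl\{\norm{\hat f-f_*}_{L_2(X)}^2,\norm{\hat f-f_*}_n^2\bigr\}\ge n^{-\frac{\alpha}{\alpha+1}-\epsilon}.
\end{equation*}
\end{enumerate}
Under Assumption \ref{a:seth}, $\mathbf X$ can be taken to be uniform on $[-1,1]^d$.
\end{theorem}

Combine (a) with \eqref{eq:flm}. The sparse architecture with $2^j\asymp n^{1/(2\alpha+1)}$ attains $n^{-2\alpha/(2\alpha+1)}$, up to logarithms. Its embedding \eqref{eq:embed} with $2^j\asymp n^{1/(2\alpha+2)}$ attains $n^{-\alpha/(\alpha+1)}$, up to logarithms. Part (b) shows that the latter exponent is sharp, even if the width is chosen from the data.

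For $\alpha=\beta/d$, the two rates are
\begin{equation*}
n^{-\frac{2\beta}{2\beta+d}}\qquad\text{and}\qquad n^{-\frac{\beta}{\beta+d}}.
\end{equation*}
These are the rates of \citet{tang} and of \citet[Theorem 1]{flm}. The improvement from the second to the first therefore depends on the structure of Sobolev balls. It does not follow from the size of their approximating networks.

\section{Conclusion}\label{s4}

Unless exhaustive counting can be accelerated exponentially, the squared width problem has no general solution at subpolynomial depth with weights of subexponential magnitude. In that regime, choosing an MLP can cost least squares the whole gap between the two rates of \citet{flm}. Under the nonuniform strong exponential time hypothesis, the obstruction to approximation already occurs for targets with one hidden layer.

Two questions remain open. Our bounds deteriorate with $\log B$, so they do not cover weights of unrestricted magnitude, which \citet{flm} allow. Also, our targets encode hard computations. It would be useful to know whether a classical function class, such as the unit ball of a Barron space, shows the same loss.

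\appendix

\section{Lemmas}\label{sA}

\subsection{Evaluating a network at many points}

Let $\omega(1,1,r)$ be the exponent of the bilinear complexity of multiplying an $s\times s$ matrix by an $s\times s^r$ matrix over $\mathbb Q$. We use the theorem of \citet{lotti} that $\omega(1,1,r)-r\to1$ as $r\to\infty$. We also use that $b$-bit integers can be multiplied by Boolean circuits of size $O(b\log^2b)$ \citep{ss}.

\begin{lemma}\label{le:mm}
For every $\eta>0$ there are an integer $r$ and a constant $C$ with the following property. If $Q\ge u^r$ and $b\ge\log_2(4u)$, then a $u\times u$ matrix and a $u\times Q$ matrix of $b$-bit integers can be multiplied by a Boolean circuit of size $CQu^{1+\eta}b\log^2b$.
\end{lemma}

\begin{proof}
There are integers $r$ and $s\ge2$ and a rational bilinear algorithm for the format $s\times s\times s^r$ with $R\le s^{r+1+\eta}$ multiplications. After clearing denominators, it has integer coefficients and returns a fixed integer multiple $\kappa$ of the product.

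Apply it recursively to depth $\ell=\lceil\log_su\rceil$. The number of integer operations satisfies $A_\ell\le RA_{\ell-1}+O(s^{(r+1)\ell})$, so $A_\ell=O(u^{r+1+\eta})$. All integers have $O(b+\ell)=O(b)$ bits, and a final exact division removes the factor $\kappa^\ell$. It remains to split the $Q$ columns into at most $2Q/u^r$ groups of at most $u^r$ columns.
\end{proof}

\begin{lemma}\label{le:batch}
Let $\eta$ and $r$ be as in Lemma \ref{le:mm}. Let $g$ be a feedforward network on $[-1,1]^d$ with parameters $U,L,B$. For $\tau\in(0,1)$ put
\begin{equation*}
\bar U=U+d+1,\qquad p=\bigl\lceil(L+1)\log_2(4B\bar U)+\log_2(1/\tau)\bigr\rceil .
\end{equation*}
\begin{enumerate}
\item[(a)] Rounding all weights toward zero to multiples of $2^{-p}$ changes $g$ by at most $\tau$.
\item[(b)] There is a function $\tilde g$ of the input truncated to $p$ binary places such that $|\tilde g-g|\le\tau$. For every $Q\ge\bar U^r$, its values at $Q$ given points are computed by a Boolean circuit of size $C_\eta Q\bar U^{1+\eta}p\log^2p$.
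\end{enumerate}
\end{lemma}

\begin{proof}
Define $\tilde g$ by rounding the inputs, the weights and the value of each unit toward zero to multiples of $2^{-p}$. Put $\Lambda=4B\bar U$, and regard the inputs as layer $0$ and the output as layer $L+1$. Exact values in layers up to $l$ are at most $\Lambda^l$ in absolute value. The largest error $e_l$ in these layers satisfies $e_0\le2^{-p}$ and
\begin{equation*}
e_l\le B\bar Ue_{l-1}+2^{-p}\bar U\Lambda^{l-1}+2^{-p}.
\end{equation*}
By induction $e_l\le2^{-p}\Lambda^l$, so $e_{L+1}\le\tau$. The same estimate proves (a). After scaling by $2^{2p}$, all numbers involved are integers with $O(p)$ bits.

List the inputs, units and output in order of their layers, and pad the list to a power of two. Give each unit and the output $Q$ accumulators, one for each point, initialized to the bias. Process a block of the list recursively.

If the block is a single node, finalize its $Q$ values: read an input, apply $\sigma$ and round for a unit, or round for the output. Otherwise, process the left half of the block. Then multiply the matrix of weights from the left half to the right half by the matrix of values of the left half, and add the result to the accumulators of the right half. Finally, process the right half.

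Every connection is counted exactly once, after its source is finalized and before its target is. The procedure therefore computes $\tilde g$. By Lemma \ref{le:mm}, the circuit size for a block of length $u$ satisfies
\begin{equation*}
T(u)\le2T(u/2)+O(Qu^{1+\eta}p\log^2p),\qquad T(1)=O(Qp).
\end{equation*}
Summing the geometric series gives (b).
\end{proof}

\subsection{Functions that cannot be evaluated in batches}

In this subsection, fix $\epsilon\in(0,1)$ and take $r$ from Lemma \ref{le:mm} with $\eta=\epsilon/2$. Note that $r$ depends only on $\epsilon$.

For a $\{-1,1\}$-valued function $h$ of a bit string, let $\am(h)$ be $N^{-r}$ times the least size of a circuit that evaluates $h$ at $N^r$ given arguments. Call $h$ \emph{fast} if $\am(h)\le N^{1-2\epsilon/5}$. A circuit with special gates computing fast functions can be run on $N^r$ arguments one gate at a time. Hence, for large $m$,
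\begin{equation}\label{eq:closure}
G\text{ has a circuit with $\poly(m)$ ordinary and fast gates}
\ \Longrightarrow\ \am(G)\le N^{1-\epsilon/3}.
\end{equation}

Let $K_{m,k}$ take as input an index $j\in\{0,\dots,m\}$ and the description of a circuit with $m$ inputs and at most $m^{k+1}$ gates. It returns the $j$th binary digit of the number of satisfying assignments, coded as a sign. It returns $1$ on invalid descriptions. Below, $S_{m,k}$ is restricted to $\{0,1\}^D$.

\begin{lemma}\label{le:search}
Under Assumption \ref{a:seth}, there is $k$ such that $\am(S_{m,k})>N^{1-\epsilon/3}$ for infinitely many $m$. Under Assumption \ref{a:count}, the same holds for $K_{m,k}$.
\end{lemma}

\begin{proof}
Take $k$ from the relevant assumption with $\delta=\epsilon/(4r+4)$. Suppose that the asserted inequality fails for all large $m$. Given an instance with $v$ variables, put $m=\lceil v/(r+1)\rceil$. Substitute all values for all but $m$ variables. This gives at most $N^r$ instances on $m$ variables, each produced by a circuit of size $\poly(m)$.

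In the first case, these instances have clauses with at most $k$ literals. Evaluate $S_{m,k}$ on all of them and take the disjunction. In the second case, they have at most $m^{k+1}$ gates for large $m$. Evaluate $K_{m,k}$ on all of them, once for each digit, and add the counts. Either circuit has size at most
\begin{equation*}
N^{r+1-\epsilon/3}\poly(m)=O(2^{(1-\delta)v}),
\end{equation*}
which contradicts the choice of $k$.
\end{proof}

The next lemma turns a good network into a fast function. For $z\in\{0,1\}^\ell$, put $t_z=\sum_{i\le\ell}z_i2^{-i}$.

\begin{lemma}\label{le:round}
Let $\ell=\poly(m)$, let $Z$ have law $\nu$ on $\{0,1\}^\ell$, and let $G:\{0,1\}^\ell\to\{-1,1\}$. Let either $X=Z$, or $X=t_Z+\Theta$ with $\Theta$ independent of $Z$ and uniform on $[0,2^{-\ell}(1-1/m)]$. Suppose that a network $g$ satisfies
\begin{equation*}
\cost(g)\le N^{1-\epsilon},\qquad \E\bigl[(\clip(g(X))-G(Z))^2\bigr]\le1-1/m .
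\end{equation*}
If $m$ is large, in terms of $\epsilon$ and the polynomial bounding $\ell$, then some fast $h$ has $\E_\nu[hG]\ge1/(4m)$.
\end{lemma}

\begin{proof}
Expanding the square gives $\E[\clip(g(X))G(Z)]\ge1/(2m)$. In the second case, fix a value of $\Theta$ that preserves this inequality. The binary digits of $X$ are then those of $Z$, followed by constants. In both cases write $X=x(Z)$.

Take $\tilde g$ from Lemma \ref{le:batch} with $\tau=1/(4m)$. Let $h_s(z)=1$ if $\tilde g(x(z))\ge s$, and $h_s(z)=-1$ otherwise. The average of $h_s(z)$ over $s\in[-1,1]$ is $\clip(\tilde g(x(z)))$. Hence $\E_\nu[h_sG]\ge1/(4m)$ for some $s$.

We have $\bar U\le\min(N,U\poly(m))$, $p\le\poly(m)L\log_2(2B)$ and $\log p=O(m)$. Lemma \ref{le:batch} with $Q=N^r$ gives
\begin{equation*}
\am(h_s)\le\poly(m)N^{\epsilon/2}\cost(g)\le N^{1-2\epsilon/5}. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{le:hard}
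In each case below, there are $\{-1,1\}$-valued functions $G_m$ of $\poly(m)$ bits, computed by circuits of size $N\poly(m)$ and depth $\poly(m)$, and laws $\nu_m$ such that, for infinitely many $m$,
\begin{equation*}
\E_{\nu_m}[hG_m]<1/(4m)\qquad\text{for every fast }h.
\end{equation*}
\begin{enumerate}
\item[(i)] Assumption \ref{a:seth} holds, and $G_m=S_{m,k}$ for a suitable $k$.
\item[(ii)] Assumption \ref{a:count} holds, and $G_m=K_{m,k}$ for a suitable $k$.
\item[(iii)] Assumption \ref{a:seth} holds, and $\nu_m$ is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ from Lemma \ref{le:search}, and let $m$ be a large member of the infinite set given there.

\textbf{Cases (i) and (ii).} The required circuit tests all $N$ assignments in parallel and combines the results in a binary tree.

Suppose that for every law some fast function has correlation at least $1/(4m)$ with $G_m$. By the minimax theorem, there is a random fast function $h$ with $\E[h(z)]G_m(z)\ge1/(4m)$ for every $z$. By Hoeffding's inequality and a union bound over the $2^{\poly(m)}$ arguments, the majority of some $\poly(m)$ draws equals $G_m$ everywhere. Now \eqref{eq:closure} contradicts Lemma \ref{le:search}.

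\textbf{Case (iii).} Put $\Delta=D+m$, and let $q$ be a power of two with $4(\Delta+1)\le q<8(\Delta+1)$. For $y=(x,z)\in\F_q^D\times\F_q^m$ define
\begin{equation*}
P(y)=\sum_{a\in\{0,1\}^m}\ \prod_{i:a_i=1}z_i\prod_{c\in\mathcal C_a}(1+x_c).
\end{equation*}
This polynomial has degree at most $\Delta$. For $x\in\{0,1\}^D$, the polynomial $P(x,\cdot)$ has one monomial for each satisfying assignment, so it is nonzero exactly when $S_{m,k}(x)=1$.

Let $\Tr:\F_q\to\F_2$ be the trace, and identify $\Omega=\F_q^{\Delta+1}$ with a set of bit strings. Put $\delta_0=1/(8(\Delta+1))$ and $t=\lceil\delta_0^{-1}\ln(8m)\rceil$, and define
\begin{equation*}
\Gamma(y,w)=(-1)^{\Tr(wP(y))}\ \text{ on }\Omega,\qquad
G_m(\zeta_1,\dots,\zeta_t)=\prod_{i=1}^t\Gamma(\zeta_i)\ \text{ on }\Omega^t .
\end{equation*}
These formulas give circuits of the required size and depth. Suppose that a fast $h$ has $\E[hG_m]\ge1/(4m)$ under the uniform law. We derive a contradiction in two steps.

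\emph{Step 1: computing $\Gamma$ on most arguments.} Let $\mathcal R$ consist of the functions obtained from $h$ or $-h$ by fixing all but one $\zeta_i$. Let $\phi:\Omega\to[0,1]$ have mean at least $\delta_0$. Multiply the identity
\begin{equation*}
1=\prod_{i=1}^t(1-\phi(\zeta_i))+\sum_{j=1}^t\phi(\zeta_j)\prod_{i<j}(1-\phi(\zeta_i))
\end{equation*}
by $hG_m$ and take expectations. The first term contributes at most $(1-\delta_0)^t\le1/(8m)$. Thus some term of the sum contributes at least $1/(8mt)$. Fixing its other arguments, we find $\rho\in\mathcal R$ with $\E[\rho\Gamma\phi]\ge1/(8mt)$.

By the minimax theorem, one convex combination $\bar\rho$ of members of $\mathcal R$ satisfies this inequality for all such $\phi$. The set $A=\{\bar\rho\Gamma<1/(8mt)\}$ has probability below $\delta_0$, since otherwise $\phi=1_A$ would violate the inequality. Sampling as before gives a majority $h_0$ of $\poly(m)$ members of $\mathcal R$ that equals $\Gamma$ outside $A$.

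\emph{Step 2: deciding every instance.} Choose distinct nonzero $s_0,\dots,s_\Delta\in\F_q$. Lagrange interpolation gives nonzero $\lambda_0,\dots,\lambda_\Delta$ such that $P(y)=\sum_j\lambda_jP(y+s_ju)$ for all $y,u\in\F_q^\Delta$. Hence
\begin{equation}\label{eq:self}
\Gamma(y,w)=\prod_{j=0}^\Delta\Gamma(y+s_ju,\lambda_jw).
\end{equation}
Fix $x\in\{0,1\}^D$. Draw $z,u,w$ independently and uniformly, and set $y=(x,z)$. Each argument on the right of \eqref{eq:self} is uniform on $\Omega$. Replacing $\Gamma$ there by $h_0$ therefore changes the product with probability at most $(\Delta+1)\delta_0=1/8$.

If $S_{m,k}(x)=-1$, the left side is always $1$. If $S_{m,k}(x)=1$, then $P(y)\ne0$ with probability at least $1-m/q\ge3/4$, by the Schwartz--Zippel bound. In that case the left side is $-1$ with probability at least $3/8$. The product formed with $h_0$ is thus $-1$ with probability at most $1/8$ in the first case and at least $1/4$ in the second.

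Repeat the experiment $O(D)$ times, so that the two cases are distinguished with error probability below $2^{-D}$. Some choice of the random elements then works for every $x$. This gives a circuit for $S_{m,k}$ with $\poly(m)$ ordinary and fast gates, contrary to \eqref{eq:closure} and Lemma \ref{le:search}.
\end{proof}

\subsection{A lemma used in Section \ref{s3}}

The last lemma is a version of the coarse and fine grid construction of \citet{kohler} and \citet{tang}. We use it to fit noise.

\begin{lemma}\label{le:bins}
Let $n\ge4$ and $2\le J\le\sqrt n$. Divide $[-1,0)$ into $J^2$ equal half-open bins, and give each bin a value in $[-1,1]$. For every $L\ge3$ there is $g\in\MLP(4J,L,n^4)$, depending only on $x_1$, with $\norm{g}_\infty\le1$ and the following property. Unless $x_1$ lies less than $n^{-3}$ to the left of a bin endpoint, $g$ equals the value of the bin containing $x_1$, and it equals zero if $x_1\ge0$.
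\end{lemma}

\begin{proof}
Write $t=x_1+1$, and let $\theta_{ij}$, $0\le i,j<J$, be the value of the bin starting at $t=i/J+j/J^2$. The function $s_u(t)=\sigma(n^3(t-u)+1)-\sigma(n^3(t-u))$ equals $1\{t\ge u\}$ outside $(u-n^{-3},u)$. The first layer provides
\begin{equation*}
t'=\sigma(t)-\frac1J\sum_{i=1}^Js_{i/J}(t),\qquad
v_j=\sum_{i=0}^{J-1}\theta_{ij}\bigl(s_{i/J}(t)-s_{(i+1)/J}(t)\bigr)\in[-1,1].
\end{equation*}
The second layer carries $\sigma(v_j+1)$ and provides $e_j=s_{j/J^2}(t')-s_{(j+1)/J^2}(t')$. These numbers are nonnegative and sum to at most one. The third layer gives
\begin{equation*}
g=\sum_{j=0}^{J-1}\bigl[\sigma(v_j+e_j-1)-\sigma(-v_j+e_j-1)\bigr].
\end{equation*}
The $j$th summand has absolute value at most $e_j$, and it equals $v_j$ when $e_j=1$. This proves the claims about the values of $g$. The width is at most $3J+3$ in general, and a direct count gives $\max(2J+3,3J+2)\le4J$. The weights are at most $n^4$. Further layers copy the third.
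\end{proof}

\section{Proofs}\label{sB}

\subsection{Proof of Theorem \ref{th:shallow}}

\begin{proof}
Apply Lemmas \ref{le:round} and \ref{le:hard}(i) with $\epsilon/2$ in place of $\epsilon$. For infinitely many $m$, every $g$ with $\cost(g)\le N^{1-\epsilon/2}$ satisfies
\begin{equation}\label{eq:clip}
\norm{\clip(g)-S_{m,k}}_{L_2(\nu_m)}^2>1-1/m .
\end{equation}
Clipping does not increase the distance to $S_{m,k}$, so (a) follows.

Suppose that $g$ violates (b). The network $2g-1$ has weight bound $3B$, so its cost is at most $3N^{1-\epsilon}\le N^{1-\epsilon/2}$. On $\{0,1\}^D$, the function $\clip(2g-1)$ is within $2/3$ of $S_{m,k}$. This contradicts \eqref{eq:clip}.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

We let one number carry many computations through the Chinese remainder theorem, a device familiar from \citet{sv}. We read the result with the iterated tent map of \citet{tel}. As in \citet{yar18}, the weights are bounded but have many significant digits.

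\begin{proof}
Write $N=N_1N_2$ with powers of two to be chosen below. Split an assignment as $(a,b)$, with $N_1$ choices of $a$ and $N_2$ choices of $b$. For large $m$ there are distinct primes $p_b\in(2N,N^2]$. Put $R=\prod_bp_b$.

For each $a$ and each clause $c$, choose an integer $e_{a,c}\in[0,R)$ whose residue modulo $p_b$ is $0$ if $(a,b)$ violates $c$, and $1$ otherwise. For $\mathbf x\in\{0,1\}^D$ define, with $0^0=1$,
\begin{equation*}
Z=\sum_a\prod_{c\in\mathcal C}e_{a,c}^{x_c},\qquad\theta=\sum_b\frac1{p_b}\le\frac12 .
\end{equation*}
Then $Z\equiv n_b\pmod{p_b}$, where $n_b$ counts the satisfying assignments with second part $b$. Thus $\theta Z\equiv\sum_bn_b/p_b\pmod1$. This sum is zero if $S_{m,k}(\mathbf x)=-1$, and it lies in $[N^{-2},1/2]$ otherwise. Consequently
\begin{equation}\label{eq:decode}
S_{m,k}(\mathbf x)=2\min\bigl\{1,\ 2N^2\dist(\theta Z,\mathbb Z)\bigr\}-1 .
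\end{equation}

For a fixed $a$, start from $y=1$ and apply, for each clause in turn, the map
\begin{equation*}
y\longmapsto\frac{e_{a,c}}R\,\sigma(y+x_c-1)+\frac1R\,\sigma(y-x_c).
\end{equation*}
It multiplies $y\in[0,1]$ by $e_{a,c}^{x_c}/R$. Each product in $Z/R^D$ therefore takes two units in each of $D$ layers. Reserve $D$ units per layer to carry $\mathbf x$ and one to hold the running sum. At least $H/3$ products can be formed in parallel, so $Z/R^D$ is available after at most $3DN_1/H+D+1$ layers. These layers have weights in $[-1,1]$.

Let $\ell=1+m+2mDN_2$, so that $2^{\ell-1}\ge NR^D\ge Z$. We obtain $t=2^{1-\ell}\theta Z\in[0,1]$ by multiplying $Z/R^D$ by a number at most one. The $\ell$th iterate of $t\mapsto2\sigma(t)-4\sigma(t-1/2)$ is $2\dist(2^{\ell-1}t,\mathbb Z)$ on $[0,1]$. After these $\ell$ layers, $2m$ doublings and the identity $\min(1,y)=\sigma(y)-\sigma(y-1)$ for $y\ge0$ give \eqref{eq:decode}. All weights lie in $[-4,4]$.

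The total depth is at most $3DN_1/H+C_0mDN_2$ for an absolute constant $C_0$. Let $N_2$ be the largest power of two not exceeding $\min\{N,L/(2C_0mD)\}$. The second term is then at most $L/2$. Also, either $N_1=1$ or $N_1\le4C_0mDN/L$, so the hypotheses make the first term at most $L/2$ when $C$ is large. Identity layers and unused units bring the network to depth $L$ and width $H$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sparse}}

\begin{proof}
Take $G_m$ and $\nu_m$ from Lemma \ref{le:hard}(ii), or from Lemma \ref{le:hard}(iii) under Assumption \ref{a:seth}. Let $\ell=\poly(m)$ be the number of input bits, and put $p=\ell+\lceil\log_2m\rceil$. Starting from $u_0=\sigma(t)$, compute
\begin{equation*}
b_i=\sigma\bigl(1-2^p\sigma(1/2-u_{i-1})\bigr),\qquad u_i=\sigma(2u_{i-1}-b_i),\qquad i=1,\dots,\ell .
\end{equation*}
The factor $2^p$ is realized by $p$ doublings. We always have $b_i\in[0,1]$.

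If $t\in[t_z,t_z+2^{-\ell}(1-1/m)]$, then $b_i=z_i$ for every $i$. Indeed, inductively, $u_{i-1}\ge1/2$ when $z_i=1$, and $u_{i-1}\le1/2-2^{-\ell}/m$ when $z_i=0$.

Feed these bits to the circuit for $G_m$. Implement conjunction by $\sigma(a+b-1)$ and negation by $\sigma(1-a)$, and map the output bit affinely to a sign. These gates preserve $[0,1]$. The resulting network $f_m$ takes values in $[-1,1]$ and satisfies (a).

For $X=t_Z+\Theta$ as in Lemma \ref{le:round}, we have $f_m(X)=G_m(Z)$. Lemmas \ref{le:round} and \ref{le:hard} therefore give, for infinitely many $m$, the bound $\E[(g(X)-f_m(X))^2]\ge1-1/m$ for all $g$ with $\cost(g)\le N^{1-\epsilon}$.

Under Assumption \ref{a:count}, let $\mu_m$ be the law of $X$. Under Assumption \ref{a:seth}, $X$ is uniform on a subset of $[0,1]$ of measure $1-1/m$. The squared error under the uniform law is then at least $(1-1/m)^2\ge1-2/m$.
\end{proof}

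\subsection{Proof of Theorem \ref{th:rate}}

\begin{proof}
Choose $\eta\in(0,1/4)$ so small that
\begin{equation}\label{eq:eta}
(\alpha+1)(1-3\eta)>1,\qquad \frac{\alpha}{(\alpha+1)(1-3\eta)}<\frac{\alpha}{\alpha+1}+\epsilon .
\end{equation}
Take $f_m$ and $\mu_m$ from Theorem \ref{th:sparse} with $\eta$ in place of $\epsilon$.

Let $I_m$ be the middle third of $[1/(m+1),1/m]$, and let $\tau_m$ be the increasing affine map taking $I_m$ onto $[0,1]$. Let $\chi_m$ be the trapezoid that equals one on $I_m$ and vanishes outside $(1/(m+1),1/m)$. Define
\begin{equation*}
f_*(\mathbf x)=\sum_{m\ge2}2^{-\alpha m}\max\bigl\{-\chi_m(x_1),\ \min\{\chi_m(x_1),f_m(\tau_m(x_1))\}\bigr\}.
\end{equation*}
At most one summand is nonzero at each point. The partial sum up to $j$ is therefore bounded by one and lies within $2^{-\alpha j}$ of $f_*$. It is a network with $2^j\poly(j)$ weights and with depth and weight bound $\poly(j)$. This proves (a) and the continuity of $f_*$. We take $C$ larger than the degrees of these polynomials.

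Let the coordinates of $\mathbf X$ be independent and uniform on $[-1,1]$, except that the mass of $X_1$ within each $I_m$ is redistributed so that $\tau_m(X_1)$ has conditional law $\mu_m$. Under Assumption \ref{a:seth} this changes nothing. In either case $\Pr(X_1\in I_m)=1/(6m(m+1))$, and $X_1$ has density $1/2$ on $[-1,0)$.

Let $m$ range over the infinite set in Theorem \ref{th:sparse}(b), and put
\begin{equation*}
n=\bigl\lfloor N^{(2\alpha+2)(1-3\eta)}\bigr\rfloor,\qquad H_0=N^{1-2\eta}.
\end{equation*}
These values of $n$ form $\mathcal N$. We take $m$ large from now on. The proof of (b) has two cases.

\textbf{Case 1: $H\le H_0$.} Suppose that some $g\in\MLP(H,L_n,B_n)$ has
\begin{equation}\label{eq:small}
\norm{g-f_*}_{L_2(X)}^2<\frac{N^{-2\alpha}}{12m(m+1)} .
\end{equation}
Condition on $X_1\in I_m$ and fix suitable values of $x_2,\dots,x_d$. The function
\begin{equation*}
t\longmapsto N^\alpha g(\tau_m^{-1}(t),x_2,\dots,x_d)
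\end{equation*}
then has squared distance less than $1/2$ from $f_m$ in $L_2(\mu_m)$. It is a network with $HL_n$ units, depth $L_n$ and weight bound $(d+1)N^\alpha B_n$. Its cost is at most $H_0N^{o(1)}\le N^{1-\eta}$, contrary to Theorem \ref{th:sparse}. So \eqref{eq:small} fails for every $g$ in the class. By \eqref{eq:eta}, its right side exceeds $n^{-\alpha/(\alpha+1)-\epsilon}$.

\textbf{Case 2: $H>H_0$.} We show that the class can fit a substantial part of the noise, and that every minimizer must do so.

By (a) and \eqref{eq:embed}, a partial sum $g_0$ of $f_*$ is an MLP of width at most $H_0/2$, depth $L_n$ and weight bound $B_n$, with $\norm{g_0-f_*}_\infty\le H_0^{-\alpha}\poly(m)$. The vector $\mathbf r=((f_*-g_0)(\mathbf x_i))_{i\le n}$ therefore satisfies
\begin{equation}\label{eq:res}
|\mathbf r|^2\le nH_0^{-2\alpha}\poly(m)\le H_0^2N^{-(2\alpha+2)\eta}\poly(m)=o(H_0^2).
\end{equation}
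Put $J=\lfloor\min\{H/8,\sqrt n/\log n\}\rfloor$. By \eqref{eq:eta}, $J$ belongs to the set $\mathcal J$ of integers in $[H_0/9,\sqrt n/\log n]$.

For a given $J\in\mathcal J$, consider the bins of Lemma \ref{le:bins}. Some bin is empty with probability at most $n\exp(-\frac12\log^2n)$. Some observation lies in the exceptional set of that lemma with probability at most $1/n$. With probability tending to one, neither event occurs for any $J\in\mathcal J$. Condition on such a design.

Let $\boldsymbol\xi$ be the vector of errors, and let $\Pi_J$ be the orthogonal projection onto the span of the bin indicators. Then $|\Pi_J\boldsymbol\xi|^2$ is a sum of $J^2$ independent variables with mean one and variance at most two. The variable $\langle(I-\Pi_J)\boldsymbol\xi,\mathbf r\rangle$ is centered and has variance at most $|\mathbf r|^2$, and $|\mathbf r|^2\le J^2/8$ by \eqref{eq:res}. By Chebyshev's inequality,
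\begin{equation*}
|\Pi_J\boldsymbol\xi|^2\ge\tfrac34J^2,\qquad\langle(I-\Pi_J)\boldsymbol\xi,\mathbf r\rangle\le\tfrac1{16}J^2
\end{equation*}
hold outside an event of probability $O(J^{-2})$. These probabilities sum to $O(1/H_0)$ over $\mathcal J$, so we may assume both inequalities for all $J\in\mathcal J$.

Let $g_1$ be the network of Lemma \ref{le:bins} whose values are the bin means of the errors. Its values at the observations form the vector $\Pi_J\boldsymbol\xi$. The sum $g_0+g_1$ has width at most $H_0/2+4J\le H$ and is bounded by two, so it is feasible in \eqref{eq:ls}. Its residual sum of squares is
\begin{equation*}
|(I-\Pi_J)\boldsymbol\xi+\mathbf r|^2\le|\boldsymbol\xi|^2-J^2/2 .
\end{equation*}
For any minimizer $\hat f$, put $\mathbf e=((\hat f-f_*)(\mathbf x_i))_{i\le n}$. Then $|\boldsymbol\xi-\mathbf e|^2\le|\boldsymbol\xi|^2-J^2/2$, and hence
\begin{equation}\label{eq:fit}
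\langle\boldsymbol\xi,\mathbf e\rangle\ge J^2/4 .
\end{equation}

If $H>\sqrt n$, then $J=\lfloor\sqrt n/\log n\rfloor$. Since $|\boldsymbol\xi|=\sqrt n$, the Cauchy--Schwarz inequality and \eqref{eq:fit} give $|\mathbf e|\ge n^{1/2-o(1)}$.

If $H\le\sqrt n$, apply Lemma \ref{le:batch}(a) with $\tau=1/n$. It gives a uniform $1/n$-net of $\MLP(H,L_n,B_n)$ with at most $e^{V_H}$ elements, where
\begin{equation*}
V_H=C_1H^2L_n^2\log(nB_n)=H^2n^{o(1)}
\end{equation*}
and $C_1\ge1$ depends only on $d$. Apply Hoeffding's inequality to each element of the net. Outside an event of probability $e^{-V_H}$, every minimizer then satisfies
\begin{equation*}
\langle\boldsymbol\xi,\mathbf e\rangle\le2\sqrt{V_H}\,(|\mathbf e|+1)+1 .
\end{equation*}
These probabilities sum to $o(1)$ over $H>H_0$. Since $J\ge H/(9\log n)$, comparison with \eqref{eq:fit} yields $|\mathbf e|\ge Hn^{-o(1)}$, uniformly in $H$.

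In both ranges $|\mathbf e|\ge H_0n^{-o(1)}$. Finally, $H_0^2\ge n^{1/(\alpha+1)}$, so
\begin{equation*}
\norm{\hat f-f_*}_n^2=\frac{|\mathbf e|^2}{n}\ge n^{-\frac{\alpha}{\alpha+1}-o(1)} .
\end{equation*}
Together with Case 1, this proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2016)]{ahww}
Abboud, A., Hansen, T.~D., Vassilevska Williams, V., and Williams, R. (2016). Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made. In \emph{Proceedings of STOC}.

\bibitem[Aggarwal et~al.(2021)]{abgs}
Aggarwal, D., Bennett, H., Golovnev, A., and Stephens-Davidowitz, N. (2021). Fine-grained hardness of CVP(P): everything that we can prove (and nothing else). In \emph{Proceedings of SODA}.

\bibitem[Alman et~al.(2016)]{acw}
Alman, J., Chan, T.~M., and Williams, R. (2016). Polynomial representations of threshold functions and algorithmic applications. In \emph{Proceedings of FOCS}.

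\bibitem[Ball et~al.(2017)]{ball}
Ball, M., Rosen, A., Sabin, M., and Vasudevan, P.~N. (2017). Average-case fine-grained hardness. In \emph{Proceedings of STOC}.

\bibitem[Bartlett et~al.(2019)]{bhlm}
Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17.

\bibitem[Beaver and Feigenbaum(1990)]{bf}
Beaver, D. and Feigenbaum, J. (1990). Hiding instances in multioracle queries. In \emph{Proceedings of STACS}.

\bibitem[Farrell et~al.(2021)]{flm}
Farrell, M.~H., Liang, T., and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica}, 89(1):181--213.

\bibitem[Impagliazzo(1995)]{imp}
Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In \emph{Proceedings of FOCS}.

\bibitem[Impagliazzo and Paturi(2001)]{ip}
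Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375.

\bibitem[Kohler and Langer(2021)]{kohler}
Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{The Annals of Statistics}, 49(4):2231--2249.

\bibitem[Lipton(1991)]{lipton}
Lipton, R.~J. (1991). New directions in testing. In \emph{Distributed Computing and Cryptography}, DIMACS Series, volume 2.

\bibitem[Lotti and Romani(1983)]{lotti}
Lotti, G. and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoretical Computer Science}, 23(2):171--185.

\bibitem[Lu et~al.(2021)]{lu21}
Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506.

\bibitem[Lu et~al.(2017)]{lu17}
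Lu, Z., Pu, H., Wang, F., Hu, Z., and Wang, L. (2017). The expressive power of neural networks: a view from the width. In \emph{Advances in Neural Information Processing Systems}, volume 30.

\bibitem[Nagler(2026)]{nagler}
Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem[Rauchwerger et~al.(2026)]{rjl}
Rauchwerger, L., Jegelka, S., and Levie, R. (2026). Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.

\bibitem[Sch\"onhage and Strassen(1971)]{ss}
Sch\"onhage, A. and Strassen, V. (1971). Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing}, 7:281--292.

\bibitem[Smart and Vercauteren(2014)]{sv}
Smart, N.~P. and Vercauteren, F. (2014). Fully homomorphic SIMD operations. \emph{Designs, Codes and Cryptography}, 71:57--81.

\bibitem[Tang(2025)]{tang}
Tang, Z. (2025). New approximation results and optimal estimation for fully connected deep neural networks. arXiv preprint, December 2025.

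\bibitem[Telgarsky(2016)]{tel}
Telgarsky, M. (2016). Benefits of depth in neural networks. In \emph{Proceedings of COLT}.

\bibitem[Vardi et~al.(2021)]{vrps}
Vardi, G., Reichman, D., Pitassi, T., and Shamir, O. (2021). Size and depth separation in approximating benign functions with neural networks. In \emph{Proceedings of COLT}.

\bibitem[Vardi et~al.(2022)]{vys}
Vardi, G., Yehudai, G., and Shamir, O. (2022). Width is less important than depth in ReLU neural networks. In \emph{Proceedings of COLT}.

\bibitem[Williams(2014)]{williams}
Williams, R. (2014). Nonuniform ACC circuit lower bounds. \emph{Journal of the ACM}, 61(1), Article 2.

\bibitem[Yao(1982)]{yao}
Yao, A.~C. (1982). Theory and applications of trapdoor functions. In \emph{Proceedings of FOCS}.

\bibitem[Yarotsky(2017)]{yar17}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

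\bibitem[Yarotsky(2018)]{yar18}
Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Proceedings of COLT}.

\end{thebibliography}

\end{document}
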